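# Sharp sparsity conditions for inference in high-dimensional threshold regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much sparsity is needed for uniformly valid root-$n$ inference on a coefficient in a high-dimensional regression that may have a threshold. Li and Yan (2024) require $s_0^2\bar s^2\log(pn)=o(\sqrt n)$, where $s_0$ and $\bar s$ are the sparsities of the slopes and of a row of the inverse Gram matrix. For a random sample with a well-conditioned design, we replace $s_0^2\bar s^2$ by $\min\{s_0,\bar s\}$ for a baseline slope and by $\min\{s_0,\bar s,s_\delta+k\}$ for a threshold effect. Here $s_\delta$ counts the coefficients that change across regimes, and $k$ counts the columns of the inverse Gram matrix that change. A threshold effect therefore has a root-$n$ confidence interval even when the baseline slopes and the inverse Gram matrix are both dense. Both conditions are necessary when $p\ge n^3$. Slightly more than four moments of the covariates suffice.

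*Keywords:* Debiased estimation, Dense coefficients, Minimax lower bound, Threshold effect.

*JEL classification:* C12, C13, C24, C55.

## 1 Introduction

Economists use threshold regressions to learn how a relationship changes once an observed variable, such as public debt or a neighborhood's minority share, passes an unknown level (Hansen, 2000). With a long list of controls, it is often plausible that few coefficients change at the threshold. It is less plausible that few controls matter at all, or that each is partially correlated with only a few others.

We consider the model

$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^p$ and $p$ may far exceed $n$. The target is $\theta_0=g'\alpha_0$, where $\alpha_0=(\beta_0',\delta_0')'$ and $g=(g_\beta',g_\delta')'$ is a given unit vector. Lee, Seo and Shin (2016) and Callot et al. (2017) obtain estimation rates for the Lasso in this model. Li and Yan (2024, Theorem 3) prove that a debiased version is asymptotically normal, uniformly over laws with no threshold and laws with an identified threshold. They assume

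$$h^{3/2}s_0^2\bar s^2\ell_n=o(\sqrt n),\qquad \ell_n=\log(2pn).\tag{1.2}$$

Here $h$, $s_0$ and $\bar s$ bound the numbers of nonzero entries of $g$, of $\alpha_0$ and of the relevant rows of the inverse Gram matrix. Even for one coefficient, $s_0\bar s$ must be smaller than $n^{1/4}$.

The main result of this paper gives a uniform normal approximation, with intervals of length $O_P(n^{-1/2})$, under the condition

$$s_*\ell_n=o(\sqrt n),\qquad s_*=\begin{cases}\min\{s_0,\,s_g\},&g_\beta\ne0,\\ \min\{s_0,\,s_g,\,s_\delta+k\},&g_\beta=0.\end{cases}\tag{1.3}$$

The index $s_g$ can be taken to be $h\bar s$, and $s_\delta$ is the sparsity of $\delta_0$ alone. The index $k$ counts the columns in which the inverse Gram matrices of the two regimes differ. It is zero if $Q_i$ is independent of $X_i$. For Gaussian covariates it is at most the number of covariates on which $Q_i$ depends.

Only the smallest index in (1.3) is restricted, and the researcher need not know which one it is. If also $(s_0+s_g)\ell_n=o(n)$, we recover the asymptotic variances of Li and Yan in both of their classes. For individual coefficients and $p\ge n^3$, we prove that (1.3) is necessary.

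The estimator rests on two devices. First, each nuisance vector is fitted so that its *population* normal equations hold to order $\sqrt{\ell_n/n}$, even if the vector is dense and cannot be estimated consistently. Second, the fit for one regime is computed as a correction to the fit for the other. The two regimes then share their dense errors, which cancel in the threshold effect.

The first two terms of the minimum have known counterparts in linear regression. Debiasing originates with Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). For Gaussian designs, Javanmard and Montanari (2018) and Bellec and Zhang (2022) show that the smaller of the two sparsities governs the bias, and Bradic, Fan and Zhu (2022) allow dense slopes. Bradic et al. (2019) treat non-Gaussian, approximately sparse models, and Voltarelli and Oliveira (2026) weaken the tail conditions for the debiased Lasso.

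The third term has no counterpart in a model with one regime. The closest work is Cho, Kley and Li (2024), who construct confidence intervals for a sparse change between dense coefficient vectors; see also Gao and Wang (2022) for localization when $p<n$. Cho, Kley and Li allow serial dependence and several changes, and their intervals are simultaneous. Their covariance matrix is the same in every regime, however, and its inverse must be approximately sparse. We allow the matrix to change and its inverse to be dense. To our knowledge, both the sufficiency and the necessity of the three-term condition are new.

Section 2 constructs the estimators of the slopes and the threshold. Section 3 contains the inference theorem and the lower bounds. Section 4 gives examples, and Section 5 concludes. The appendix contains the proofs.

### Notation

We write $|v|_q$ for the $\ell_q$ norm, $v^{(j)}$ for the $j$th entry of a vector, $D^{(j)}$ for the $j$th column of a matrix, $\|D\|$ for the operator norm and $e_j$ for the $j$th coordinate vector. Let $b_n=\sqrt{\ell_n/n}$, and assume throughout that $b_n\to0$. Sparsity is measured in the capped form used by Zhang and Zhang (2014):

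$$\mathfrak s(v)=\sum_j\min\{1,|v^{(j)}|/b_n\},\qquad \mathfrak s(D)=\sum_j\min\{1,|D^{(j)}|_2/b_n\}.$$

These quantities are at most the number of nonzero entries and nonzero columns, respectively. Generic positive constants $C$ and $c$ depend only on the constants in the assumptions and on the tuning constants. Every $O_P$ and $o_P$ statement is uniform over the laws that satisfy the stated assumptions.

## 2 The Balanced Threshold Estimator and Oracle Inequalities

### 2.1 Model and Conditions

Fix $\mathbb T=[t_0,t_1]\subset(0,1)$ and a reference point $\tau_*\in\mathbb T$. Put $\tau^\circ=\tau_*$ if $\delta_0=0$ and $\tau^\circ=\tau_0$ otherwise. Define

$$M(\tau)=E[X_iX_i'\mid Q_i<\tau],\qquad N(\tau)=E[X_iX_i'\mid Q_i\ge\tau],$$

$$G(\tau)=E\big[X_iX_i'\mathbf 1\{\tau\wedge\tau^\circ\le Q_i<\tau\vee\tau^\circ\}\big].$$

Set $g_-=g_\delta$ and $g_+=g_\delta-g_\beta$, so that $\theta_0=g_-'(\beta_0+\delta_0)-g_+'\beta_0$. Let $K\ge1$ and $\epsilon\in(0,1]$ be fixed.

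**Assumption 1.**

(i) The vectors $(X_i,Q_i,U_i)$ are i.i.d., $Q_i\sim\mathrm{Unif}[0,1]$, $\tau_0\in\mathbb T$ and $|\alpha_0|_2\le K$.

(ii) For every unit vector $v$, $E|v'X_i|^{4+2\epsilon}\le K$ and $E|v'X_iU_i|^{2+\epsilon}\le K$. Also $E[(v'X_i)^2\mid Q_i]\le K$ on $\{Q_i\in\mathbb T\}$.

(iii) $EU_i^2<\infty$, $E[X_iU_i\mid Q_i]=0$ and $\operatorname{Var}(U_i\mid X_i,Q_i)\ge1/K$.

(iv) For $\tau\in\mathbb T$, the eigenvalues of $M(\tau)$ and $N(\tau)$ lie in $[1/K,K]$.

**Assumption 2 (Sparsity indices).** For deterministic sequences $s_0\ge s_\delta\ge1$, $s_g\ge1$ and $k\ge0$, and all $\tau\le\tau'$ in $\mathbb T$,

$$\mathfrak s(\alpha_0)\le s_0,\qquad \mathfrak s(\delta_0)\le s_\delta,$$

$$\mathfrak s\big(M(\tau)^{-1}g_-\big)\vee\mathfrak s\big(N(\tau)^{-1}g_+\big)\le s_g,\qquad \mathfrak s\big(N(\tau')^{-1}-M(\tau)^{-1}\big)\le k.$$

**Assumption 3 (No threshold or identified threshold).** Either $\delta_0=0$, or $\delta_0'G(\tau)\delta_0\ge|\tau-\tau_0|/K$ for all $\tau\in\mathbb T$.

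Assumption 2 only names the indices, since an index equal to $2p$ restricts nothing. To compare it with (1.2), let $\mathbf X_i(\tau)=(X_i',X_i'\mathbf 1\{Q_i<\tau\})'$ and define

$$\Theta(\tau)=\{E[\mathbf X_i(\tau)\mathbf X_i(\tau)']\}^{-1},\qquad \mathcal V(\tau)=\Theta(\tau)E[\mathbf X_i(\tau)\mathbf X_i(\tau)'U_i^2]\Theta(\tau).$$

Block multiplication gives

$$\Theta(\tau)g=\begin{pmatrix}-(1-\tau)^{-1}N(\tau)^{-1}g_+\\ (1-\tau)^{-1}N(\tau)^{-1}g_++\tau^{-1}M(\tau)^{-1}g_-\end{pmatrix}.\tag{2.1}$$

This vector has at most $h\bar s$ nonzero entries, so $s_g=h\bar s$ is admissible.

**Remark 1.** Our regularity conditions and those of Li and Yan are not nested. They assume twelve moments of the covariates, eight of the errors, envelope bounds and $E[U_i\mid X_i,Q_i]=0$. None of these is needed here. On the other hand, we assume identical distributions, bounded $|\alpha_0|_2$ and a conditional error variance bounded below. Our moment and eigenvalue bounds also apply in all directions, because the vectors involved may be dense.

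### 2.2 Balanced Estimation

Every nuisance vector is fitted by the same algorithm. Let $m=\lfloor n/10\rfloor$. Suppose that we observe i.i.d. random maps $\xi_1,\dots,\xi_m:\mathbb R^p\to\mathbb R^p$ such that, whenever $|x|_2\le R$,

$$E\xi_i(x)=\Sigma(v_0-x),\qquad \max_jE\big(|\xi_i^{(j)}(x)|+1\big)^2\le\gamma.\tag{2.2}$$

Here $\Sigma$ is symmetric with eigenvalues in $[1/K,K]$, and the unknown vector $v_0$ satisfies $K|v_0|_2\le R$. Fix $A\ge48\gamma$, and let $\phi(y)=\max\{-1,\min(y,1)\}$.

A *stage* takes a center $x_0$ with $|x_0|_2\le R$ and $T$ unused maps. It sets $\eta=\sqrt{\ell_n/T}$, $\Lambda=A\eta$ and $S_0=0$. For $i=1,\dots,T$ it computes

$$\begin{aligned}z_i&=x_0+(pn)^{-1}e^{-\gamma\eta^2(i-1)}\sinh(S_{i-1}),\\ x_i&=\min\{1,R/|z_i|_2\}\,z_i,\\ S_i&=S_{i-1}+\phi\big(\eta\{\xi_i(x_i)-\Lambda\operatorname{sign}(x_i)\}\big),\end{aligned}\tag{2.3}$$

with all scalar functions applied entrywise. The stage returns $\bar x=T^{-1}\sum_{i=1}^Tx_i$.

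Let $T_r=\lfloor m2^{-r}\rfloor$, and let $L$ be the largest $r$ with $T_r\ge A^2\ell_n$. Run stages of lengths $T_L,T_{L-1},\dots,T_1$. The first is centered at zero, and each later one at the preceding output. We call the last output $\widehat v$ the *balanced fit*, and write $\lambda=A\sqrt{\ell_n/T_1}\asymp b_n$.

**Theorem 1.** *Under these conditions, for all sufficiently large $n$,*

$$P\{|\Sigma(\widehat v-v_0)|_\infty>2\lambda\}\le1/n.\tag{2.4}$$

*Moreover, every deterministic $v$ with $|\Sigma(v-v_0)|_\infty\le\lambda/2$ satisfies*

$$E|\widehat v-v|_1\le C(1+|v|_\infty)\{1+\mathfrak s(v)\}\,b_n.\tag{2.5}$$

Inequality (2.4) involves no sparsity. The optimality conditions of the ordinary Lasso give such a bound for the sample normal equations, whereas (2.4) concerns the population equations. Inequality (2.5) says that the fit is close to any sparse approximate solution, even if the exact solution $v_0$ is dense.

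**Remark 2.** The ingredients of (2.3) are known. It is an exponentiated gradient method (Kivinen and Warmuth, 1997), with truncation in the spirit of Catoni (2012). Restarts with a decreasing penalty are used by Agarwal, Negahban and Wainwright (2012) and Ilandarideva et al. (2022). Angelopoulos, Jordan and Tibshirani (2025) study online methods that drive the average gradient to zero. What we need is a single fit with both properties (2.4) and (2.5).

### 2.3 Oracle Inequalities for the Slopes and the Threshold

A *bracket* is a pair $t_-\le t_+$ in $\mathbb T$. It is *correct* if $\delta_0=0$ or $t_-\le\tau_0\le t_+$. The *outer bracket* $(t_0,t_1)$ is always correct. For a given bracket write $M=M(t_-)$, $N=N(t_+)$ and

$$\omega_{-,i}=\frac{\mathbf 1\{Q_i<t_-\}}{t_-},\qquad\omega_{+,i}=\frac{\mathbf 1\{Q_i\ge t_+\}}{1-t_+}.$$

On two disjoint blocks of $m$ observations, compute in turn the balanced fits

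$$\begin{aligned}\widehat\beta&\quad\text{from}\quad\xi_i(x)=\omega_{+,i}X_i(Y_i-X_i'x),\\ \widehat\delta&\quad\text{from}\quad\xi_i(x)=\omega_{-,i}X_i(Y_i-X_i'\widehat\beta-X_i'x).\end{aligned}\tag{2.6}$$

Fitting one regression as a correction to another is familiar from transfer learning (Bastani, 2021; Li, Cai and Li, 2022).

The first fit uses constants $(R_1,\gamma_1,A_1)$ and the second uses $(R_2,\gamma_2,A_2)$. We take $R_1\ge K^2$ and $R_2\ge K(2K+R_1)$. We take $\gamma_1$ and $\gamma_2$ large enough for the moment bound in (2.2), which Assumption 1(ii) permits. Finally, $A_1\ge48\gamma_1$ and $A_2\ge\max\{48\gamma_2,4A_1\}$, so the two values of $\lambda$ satisfy $2\lambda_1\le\lambda_2/2$. These choices depend only on $K$ and $\mathbb T$.

Write $\Delta_+=\beta_0-\widehat\beta$ and $\Delta_-=\beta_0+\delta_0-\widehat\beta-\widehat\delta$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Uniformly over deterministic correct brackets,*

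$$|M\Delta_-|_\infty+|N\Delta_+|_\infty=O_P(b_n),\qquad|\Delta_\pm|_1=O_P(s_0b_n),\qquad|\widehat\delta-\delta_0|_1=O_P\{(s_\delta+k)b_n\}.$$

Take $n$ even, dropping one observation if necessary. Choose disjoint blocks $I_1,\dots,I_5$ of size $m$ in the first half of the sample, and let $I_0$ be the second half. Let $(\check\beta,\check\delta)$ be the fits (2.6) on $I_1$ and $I_2$ with the outer bracket. Fix $\rho\in(0,1/(2K)]$. Let $\widehat\tau$ be the smallest minimizer over $\mathbb T\cap(\tau_*+n^{-1}\mathbb Z)$ of

$$\frac1m\sum_{i\in I_3}\big(Y_i-X_i'\check\beta-X_i'\check\delta\mathbf 1\{Q_i<\tau\}\big)^2+\rho|\tau-\tau_*|.\tag{2.7}$$

The anchoring penalty is due to Li and Yan. Estimating the threshold with the slopes held at preliminary values follows Kaul, Jandhyala and Fotopoulos (2019).

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that*

$$s_0\ell_n=o(n)\qquad\text{or}\qquad(s_\delta+k)\ell_n=o(\sqrt n).\tag{2.8}$$

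*Then $\widehat\tau-\tau^\circ=o_P(n^{-1/4})$.*

The *estimated bracket* is $t_-=t_0\vee(\widehat\tau-n^{-1/4})$, $t_+=t_1\wedge(\widehat\tau+n^{-1/4})$. Under the conditions of Theorem 2 it is correct with probability tending to one.

## 3 The Debiased Estimator and Uniform Inference

### 3.1 The Debiased Estimator

Take either the outer or the estimated bracket, and compute $\widehat\beta$ on $I_4$ and $\widehat\delta$ on $I_5$ by (2.6). The ideal correction directions are $u_-=M^{-1}g_-$ and $u_+=N^{-1}g_+$. We estimate them by two more balanced fits:

$$\begin{aligned}\widehat u_-&\quad\text{from}\quad\xi_i(x)=g_--\omega_{-,i}X_iX_i'x,&&i\in I_4,\\ \widehat u_+-\widehat u_-&\quad\text{from}\quad\xi_i(x)=g_+-\omega_{+,i}X_iX_i'(\widehat u_-+x),&&i\in I_5.\end{aligned}\tag{3.1}$$

The first uses $(R_1,\gamma_1,A_1)$ and the second uses $(R_2,\gamma_2,A_2)$, with $\gamma_1,\gamma_2$ large enough to cover these maps as well. Put $r_-=M\widehat u_--g_-$ and $r_+=N\widehat u_+-g_+$.

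**Lemma 2.** *Let Assumptions 1 and 2 hold. Uniformly over deterministic correct brackets, $|r_\pm|_\infty=O_P(b_n)$ and $|\widehat u_\pm-u_\pm|_1=O_P(s_gb_n)$. If $g_\beta=0$, then also*

$$|\widehat u_+-N^{-1}M\widehat u_-|_1=O_P\{(1+k)b_n\}.$$

Define

$$\widehat\psi_i=\omega_{-,i}\,\widehat u_-'X_i\,(Y_i-X_i'\widehat\beta-X_i'\widehat\delta)-\omega_{+,i}\,\widehat u_+'X_i\,(Y_i-X_i'\widehat\beta),$$

$$\widehat\theta=g_\beta'\widehat\beta+g_\delta'\widehat\delta+\frac2n\sum_{i\in I_0}\widehat\psi_i.$$

Let $\widehat\sigma^2$ be the sample variance of the $\widehat\psi_i$ over $I_0$, set to one if it vanishes. Let $E_1$ denote expectation given the first half of the sample. On a correct bracket, $E_1\widehat\psi_i=\widehat u_-'M\Delta_--\widehat u_+'N\Delta_+$ for $i\in I_0$. Hence

$$\widehat\theta-\theta_0=\frac2n\sum_{i\in I_0}(\widehat\psi_i-E_1\widehat\psi_i)+B_n,\qquad B_n=r_-'\Delta_--r_+'\Delta_+.\tag{3.2}$$

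#### 3.1.1 Case I. General Contrasts

Since $r_-=M(\widehat u_--u_-)$, Hölder's inequality applies in two ways:

$$|r_-'\Delta_-|\le\min\big\{|r_-|_\infty|\Delta_-|_1,\ |\widehat u_--u_-|_1|M\Delta_-|_\infty\big\}.$$

The term $r_+'\Delta_+$ obeys the analogous bound. Lemmas 1 and 2 give $B_n=O_P(\min\{s_0,s_g\}b_n^2)$.

#### 3.1.2 Case II. Threshold Effects

When $g_\beta=0$ we have $g_+=g_-$, so $r_+-r_-=N\widehat u_+-M\widehat u_-$. Also $\Delta_--\Delta_+=\delta_0-\widehat\delta$. Regrouping the terms of $B_n$ yields

$$B_n=r_-'(\delta_0-\widehat\delta)-(\widehat u_+-N^{-1}M\widehat u_-)'N\Delta_+.$$

In each product, Lemmas 1 and 2 control one factor in the maximum norm and the other in $\ell_1$. Therefore $B_n=O_P\{(s_\delta+k)b_n^2\}$, although neither $\widehat\beta$ nor $\widehat u_\pm$ need be consistent. Combining the two cases, on any correct bracket,

$$B_n=O_P(s_*b_n^2).\tag{3.3}$$

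### 3.2 Uniform Inference

Call a pair of statistics $(\bar\theta,\bar\sigma)$ with $\bar\sigma>0$ *uniformly normal* over classes $\mathcal P_n$ if $\bar\sigma=O_P(1)$ and

$$\sup_{P\in\mathcal P_n}\sup_{x\in\mathbb R}\big|P\{\sqrt n(\bar\theta-\theta_0)/\bar\sigma\le x\}-\Phi(x)\big|\to0.$$

The interval $\bar\theta\pm z_{1-\zeta/2}\bar\sigma/\sqrt n$ then has coverage tending uniformly to $1-\zeta$ and length $O_P(n^{-1/2})$.

To use the whole sample, we cross-fit as in Chernozhukov et al. (2018). Exchange the two halves and repeat the construction with the estimated bracket. Let $\widetilde\theta$ and $\widetilde\sigma^2$ be the averages of the two values of $\widehat\theta$ and of $\widehat\sigma^2$.

**Theorem 3.** *Suppose that $|g|_2=1$, $|g|_1b_n\to0$ and $s_*\ell_n=o(\sqrt n)$.*

*(i) With the outer bracket, $(\widehat\theta,\sqrt2\,\widehat\sigma)$ is uniformly normal over the laws satisfying Assumptions 1 and 2.*

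*(ii) With the estimated bracket, $(\widehat\theta,\sqrt2\,\widehat\sigma)$ is uniformly normal over the laws satisfying Assumptions 1–3, provided that (2.8) holds.*

*(iii) If $(s_0+s_g)\ell_n=o(n)$, then $(\widetilde\theta,\widetilde\sigma)$ is uniformly normal over the laws satisfying Assumptions 1–3. Moreover,*

$$\sqrt n(\widetilde\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^ng'\Theta(\tau^\circ)\mathbf X_i(\tau^\circ)U_i+o_P(1),\qquad\widetilde\sigma^2=g'\mathcal V(\tau^\circ)g+o_P(1).$$

Part (iii) gives, for a different estimator, the conclusion of Theorem 3 of Li and Yan. The variance is $g'\mathcal V(\tau_*)g$ without a threshold and $g'\mathcal V(\tau_0)g$ with one. Condition (1.2) implies every rate condition in the theorem; in particular, $|g|_1b_n\to0$ holds whenever $h\ell_n=o(n)$.

For one coefficient, and ignoring logarithms, part (iii) replaces $s_0\bar s\ll n^{1/4}$ by $\min\{s_0,\bar s\}\ll\sqrt n$ and $\max\{s_0,\bar s\}\ll n$. For a threshold effect with $s_\delta+k\ll\sqrt n$, both $s_0$ and $\bar s$ may be almost of order $n$ in part (iii). In parts (i) and (ii) they may then both be of order $p$.

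### 3.3 Necessity of the Sparsity Conditions

Let $P_0$ be the law under which $X_i\sim N(0,I_p)$, $Q_i$ and $U_i\sim N(0,1)$ are independent, $\beta_0=0$, $\delta_0=e_2/4$, and $\tau_0\in[t_0,t_1)$ is fixed.

**Theorem 4.** *Suppose that $p\ge n^3$, $\ell_n=o(\sqrt n)$, $K\ge100$ and $s_\delta\ge2$. Let $\theta_0$ be $\beta_0^{(1)}$ or $\delta_0^{(1)}$, and let $\mathcal P_n$ consist of the laws satisfying Assumptions 1–3.*

*(i) A uniformly normal pair over $\mathcal P_n$ exists if and only if $s_*\ell_n=o(\sqrt n)$.*

*(ii) Let $s_*\ge8$. If intervals $\mathcal I_n$ satisfy $\liminf_n\inf_{P\in\mathcal P_n}P(\theta_0\in\mathcal I_n)\ge1-\zeta$, then*

$$\liminf_nP_0\Big\{\operatorname{diam}(\mathcal I_n)\ge\tfrac1{256}\min(s_*b_n^2,1)\Big\}\ge1-2\zeta.$$

*(iii) Let $\theta_0=\beta_0^{(1)}$ and $\min\{s_\delta,k\}\ge9n/\ell_n$. If $(\bar\theta,\bar\sigma)$ is uniformly normal over $\mathcal P_n$ and $\bar\sigma$ converges in $P_0$-probability to a constant $\sigma$, then*

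$$\sigma^2\ge\frac1{1-t_1}>\frac1{1-\tau_0}=g'\mathcal V(\tau_0)g,$$

*where $\mathcal V$ is evaluated under $P_0$. This holds even if $s_g=1$.*

Part (i) shows that (1.3) is exact, including the logarithm. The proofs use the Gaussian mixture method of Ren et al. (2015) and Cai and Guo (2017), with a perturbation that varies across regimes.

Part (iii) explains why Theorem 3(iii) needs a condition beyond (1.3). If the class allows of order $n/\ell_n$ weak coefficients, a threshold at $t_1$ can be made to look like a threshold at $\tau_0$. The observations between the two points then cannot be used to reduce the variance.

## 4 Examples

Sparse differences of inverse covariance matrices are a standard model for changing networks (Zhao, Cai and Li, 2014). In threshold regression they arise from the way the regimes are formed.

Suppose that, for some set $J$ of covariates,

$$X_{i,J^c}=\Gamma X_{i,J}+V_i,\qquad E[V_i\mid X_{i,J},Q_i]=0,\qquad E[V_iV_i'\mid Q_i]=\Omega.$$

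Partitioned inversion gives

$$M(\tau)^{-1}=\begin{pmatrix}M_{JJ}(\tau)^{-1}&0\\0&0\end{pmatrix}+\begin{pmatrix}-\Gamma'\\I\end{pmatrix}\Omega^{-1}\begin{pmatrix}-\Gamma&I\end{pmatrix}.$$

The formula for $N(\tau')^{-1}$ has the same second term. Thus $k=|J|$ is admissible, however dense $\Gamma$ and $\Omega^{-1}$ may be. The estimator does not use $J$.

The condition holds when $X_i$ is centered Gaussian and $Q_i$ is a function of $X_{i,J}$ and independent noise. This includes $Q_i=\Phi(X_i^{(1)})$, where the regimes have disjoint covariate supports. The two simulation designs of Li and Yan have $k=0$ and, apart from a sample standardization, $k=1$.

Consider such a design with $(s_\delta+|J|)\ell_n=o(\sqrt n)$, and place no sparsity restriction on $\beta_0$ or on the inverse covariance matrix. Theorem 3 gives asymptotically exact root-$n$ intervals for each entry of $\delta_0$. By Theorem 4(ii), when $p\ge n^3$, no uniformly valid interval for $\beta_0^{(1)}$ at a level above one half has length tending to zero. The change in a coefficient can thus be learned at the parametric rate when its level cannot be learned at all.

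## 5 Conclusion

Uniform root-$n$ inference on a baseline slope requires sparsity of either the slopes or an inverse row. For a threshold effect there is a third possibility, namely that the changes in the slopes and in the inverse Gram matrix are sparse. One estimator attains the resulting boundary without knowledge of the sparsity indices, and no procedure can cross it when $p\ge n^3$.

The tuning constants were chosen for the proofs, and we have not studied finite-sample performance. Their calibration and the extension to dependent or nonidentically distributed observations remain open.

# Appendix

## S1 Auxiliary Lemmas

**Lemma S.1 (Capped sparsity).**

*(i) For vectors $v$ and $w$,*

$$\mathfrak s(v+w)\le\mathfrak s(v)+\mathfrak s(w),\qquad \mathfrak s(v)\le|v|_1/b_n,\qquad |v|_1\le\mathfrak s(v)^{1/2}|v|_2+\mathfrak s(v)b_n.$$

*(ii) Let $D$ be symmetric with $\|D\|\le K$ and $\mathfrak s(D)\le k$, and let $|x|_2\le C_0$. Then $\mathfrak s(Dx)\le Ck$. If also $|x|_\infty\le C_0b_n$, then $|Dx|_2\le C\sqrt k\,b_n$ and $|Dx|_1\le Ckb_n$. Here $C$ depends only on $K$ and $C_0$.*

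*Proof.* The first two claims in (i) are immediate. For the third, at most $\mathfrak s(v)$ entries have absolute value at least $b_n$, and the absolute values of the others sum to at most $\mathfrak s(v)b_n$.

For (ii), symmetry gives $|(Dx)^{(j)}|\le C_0|D^{(j)}|_2$, which proves the first claim. Let $J=\{j:|D^{(j)}|_2\ge b_n\}$. Then $|J|\le k$ and $\sum_{j\notin J}|D^{(j)}|_2^2\le kb_n^2$. Splitting $x$ over $J$ and $J^c$ gives

$$|Dx|_2\le K\sqrt k\,|x|_\infty+\sqrt k\,b_n|x|_2.$$

The $\ell_1$ bound now follows from (i). ∎

**Lemma S.2 (One stage).** *In the setting of Theorem 1, consider a stage with deterministic center $x_0$ and $A^2\ell_n\le T\le n$. For all sufficiently large $n$,*

$$P\{|\Sigma(\bar x-v_0)|_\infty>2\Lambda\}\le1/n.$$

*If $|\Sigma(v-v_0)|_\infty\le\Lambda/2$, then*

$$E|\bar x-v|_1\le\tfrac14|x_0-v|_1+4K\Lambda\,\mathfrak s(v)+1/n.$$

*Proof.* Note that $\gamma\ge1$, $b_n\le\Lambda\le1$, $\gamma\eta^2\le1$ and $\eta^2T=\ell_n$. Let $\mathcal F_i$ be generated by the first $i$ maps. The vector

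$$\mu_i=\Sigma(v_0-x_i)-\Lambda\operatorname{sign}(x_i)$$

is $\mathcal F_{i-1}$-measurable. Put $\bar\mu=T^{-1}\sum_{i=1}^T\mu_i$.

*Step 1: a potential.* For all real $y$, $e^{\phi(y)}\le1+y+y^2$. This is standard for $|y|\le1$ and immediate otherwise. Since $\phi$ is odd, (2.2) gives

$$E\big[\exp\{\pm(S_i^{(j)}-S_{i-1}^{(j)})\}\mid\mathcal F_{i-1}\big]\le1\pm\eta\mu_i^{(j)}+\gamma\eta^2.\tag{S.1}$$

Define

$$W_i=(2pn)^{-1}e^{-\gamma\eta^2i}\sum_{j=1}^p\big(e^{S_i^{(j)}}+e^{-S_i^{(j)}}\big).$$

Then $W_0=1/n$. By (S.1), (2.3) and $1+\gamma\eta^2\le e^{\gamma\eta^2}$,

$$E[W_i\mid\mathcal F_{i-1}]\le W_{i-1}+\eta e^{-\gamma\eta^2}(z_i-x_0)'\mu_i.$$

All these variables are bounded, because $|S_i|_\infty\le i$. Summing over $i$,

$$0\le EW_T\le\frac1n+\eta e^{-\gamma\eta^2}\sum_{i=1}^TE(z_i-x_0)'\mu_i.\tag{S.2}$$

*Step 2: the projection.* If $z_i\ne x_i$, then $z_i-x_i$ is a positive multiple of $x_i$ and $|x_i|_2=R$. In that case $x_i'\Sigma x_i\ge R^2/K\ge v_0'\Sigma v_0$. By Cauchy–Schwarz, $(z_i-x_i)'\Sigma(v_0-x_i)\le0$. Also $z_i'\operatorname{sign}(x_i)=|z_i|_1\ge|x_i|_1$. Hence, for every vector $w$,

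$$(z_i-w)'\mu_i\le(x_i-w)'\Sigma(v_0-x_i)+\Lambda(|w|_1-|x_i|_1).\tag{S.3}$$

For $w=x_0$ the right side is at most $4KR^2+\sqrt pR$. So (S.2) gives $EW_T\le1+n(4KR^2+\sqrt pR)\le e^{2\ell_n}$ for large $n$.

*Step 3: balance.* Let

$$\widetilde W=\sum_{j=1}^p\sum_\pm\exp\{\pm(\eta T\bar\mu^{(j)}-S_T^{(j)})-\gamma\ell_n\}.$$

By (S.1) and $1+y\le e^y$, each summand is the terminal value of a supermartingale started at one. Thus $E\widetilde W\le2p\le e^{\ell_n}$. The definitions of $W_T$ and $\widetilde W$ give

$$|S_T|_\infty\le\log W_T+(1+\gamma)\ell_n,\qquad|\eta T\bar\mu-S_T|_\infty\le\log\widetilde W+\gamma\ell_n.$$

Since $\eta T=\ell_n/\eta$, it follows that

$$|\bar\mu|_\infty\le\eta\big\{1+2\gamma+(\log W_T+\log\widetilde W)/\ell_n\big\}.$$

Jensen's inequality yields

$$E|\bar\mu|_\infty\le(4+2\gamma)\eta\le\Lambda/8.\tag{S.4}$$

By Markov's inequality, $W_T\le e^{3\ell_n}$ and $\widetilde W\le e^{2\ell_n}$ except with probability at most $2e^{-\ell_n}\le1/n$. On that event $|\bar\mu|_\infty\le(6+2\gamma)\eta\le\Lambda$. The first claim follows from $|\Sigma(v_0-\bar x)|_\infty\le|\bar\mu|_\infty+\Lambda$.

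*Step 4: contraction.* Put $d=x_i-v$. The hypothesis on $v$ gives

$$d'\Sigma(v_0-x_i)\le-|d|_2^2/K+\Lambda|d|_1/2.$$

For each $j$, the triangle inequality gives $|v^{(j)}|-|x_i^{(j)}|\le2\min\{|d^{(j)}|,|v^{(j)}|\}-|d^{(j)}|$. Since $\Lambda\ge b_n$, we also have

$$2\Lambda\min\{|d^{(j)}|,|v^{(j)}|\}-\frac{|d^{(j)}|^2}K\le\min\{K\Lambda^2,2\Lambda|v^{(j)}|\}\le2K\Lambda^2\min\Big\{1,\frac{|v^{(j)}|}{b_n}\Big\}.$$

Inserting these bounds in (S.3) with $w=v$,

$$(z_i-v)'\mu_i\le2K\Lambda^2\mathfrak s(v)-\tfrac12\Lambda|x_i-v|_1.$$

On the other hand, (S.2) and (S.4) imply

$$\frac1T\sum_{i=1}^TE(z_i-v)'\mu_i\ge-\frac e{n\eta T}-|x_0-v|_1E|\bar\mu|_\infty\ge-\frac\Lambda{2n}-\frac\Lambda8|x_0-v|_1.$$

Combine the last two displays, use convexity of the norm and divide by $\Lambda/2$. ∎

For the next lemma, let $P$ be a law under which $X\sim N(0,I_p)$, $Z\sim N(0,1)$ and $Q\sim\mathrm{Unif}[0,1]$ are independent and $Y=f(X^{(1)},X^{(2)},Q)+Z$. Let $\mathcal U_s$ be the set of vectors in $\mathbb R^p$ with exactly $s$ nonzero entries, all equal to $s^{-1/2}$ and located in $\{3,\dots,p\}$.

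Fix $j\in\{1,2\}$ and functions $\kappa(Q)$ and $\nu(Q)$. For $v\in\mathcal U_s$, define $P_v$ by keeping the law of $Q$ and the formula for $Y$. Given $Q$, let $(X,Z)$ be centered Gaussian with identity covariance, except that

$$\operatorname{Cov}(X^{(j)},X^{(l)}\mid Q)=\kappa(Q)v^{(l)},\qquad\operatorname{Cov}(Z,X^{(l)}\mid Q)=\nu(Q)v^{(l)},\qquad l\ge3.$$

**Lemma S.3 (Undetectable perturbations).** *Suppose that $p\ge n^3$, $1\le s\le n$ and $\kappa^2+\nu^2\le\min\{1/2,\,s\ell_n/(16n)\}$. Under $P_v$,*

$$Z=\frac\nu{1-\kappa^2}\big(v'X-\kappa X^{(j)}\big)+U,\tag{S.5}$$

*where $U$ is centered Gaussian given $(X,Q)$, with variance in $[1/2,1]$. The total variation distance between $P^{\otimes n}$ and the average of $P_v^{\otimes n}$ over $\mathcal U_s$ tends to zero.*

*Proof.* Equation (S.5) is the Gaussian regression of $Z$ on $X$ given $Q$. Its residual variance is $1-\nu^2/(1-\kappa^2)\in[1/2,1]$.

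The conditional covariance of $(X,Z)$ is $I+H_v$ with $H_v=qv'+vq'$. Here $q\in\mathbb R^{p+1}$ has entries $\kappa$ and $\nu$ in the positions of $X^{(j)}$ and $Z$, and $v$ is padded with a zero. We have $q'v=0$ and $\|H_v\|=|q|_2<1$. For $v,w\in\mathcal U_s$, a Gaussian integral gives

$$E_P\Big[\frac{dP_v}{dP}\frac{dP_w}{dP}\,\Big|\,Q\Big]=\det(I-H_vH_w)^{-1/2}=\big(1-|q|_2^2\,v'w\big)^{-1},$$

since $H_vH_w=(v'w)qq'+|q|_2^2vw'$.

Draw $v$ and $w$ independently and uniformly from $\mathcal U_s$. Then $O=s\,v'w$ is the hypergeometric overlap of their supports. We use $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$ and $\ell_n\le2\log p$. The chi-square divergence of the mixture from $P^{\otimes n}$ then satisfies

$$1+\chi^2\le Ee^{\ell_nO/8}\le Ep^{O/4}\le\Big(1+\frac{sp^{1/4}}{p-2}\Big)^s\le\exp\Big(\frac{s^2p^{1/4}}{p-2}\Big).$$

The third inequality holds because the moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). The right side tends to one because $s^2\le p^{2/3}$. ∎

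## S2 Proofs of Main Results

### S2.1 Proofs for Section 2

**Proof of Theorem 1.** Since $b_n\to0$, we have $L\ge1$ for large $n$. Apply Lemma S.2 to each stage, conditionally on the earlier stages. The last stage gives (2.4).

The stage of length $T_r$ has penalty $\Lambda_r\in[\lambda,C2^{r/2}b_n]$, so the hypothesis on $v$ holds in every stage. Iterating the contraction,

$$E|\widehat v-v|_1\le4^{-L}|v|_1+\sum_{r=1}^L4^{1-r}\{C2^{r/2}b_n\mathfrak s(v)+1/n\}.$$

The sum is at most $C\{1+\mathfrak s(v)\}b_n$. Maximality of $L$ gives $2^{-L}\le Cb_n^2$, and $|v|_1\le\max\{b_n,|v|_\infty\}\mathfrak s(v)$. This proves (2.5). ∎

In what follows, all fitted vectors have Euclidean norm at most $C$ by construction. For a given bracket we write $D=N^{-1}-M^{-1}$. This matrix is symmetric, with $\|D\|\le K$ and $\mathfrak s(D)\le k$.

**Proof of Lemma 1.** On a correct bracket, the first fit in (2.6) satisfies (2.2) with $\Sigma=N$ and $v_0=\beta_0$. Given $\widehat\beta$, the second satisfies it with $\Sigma=M$ and $v_0=\delta_0+\Delta_+$, and then $v_0-\widehat\delta=\Delta_-$. The maximum norm bounds follow from (2.4).

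Taking $v=v_0$ in (2.5) gives $E|\Delta_+|_1\le Cs_0b_n$. For the second fit, $\mathfrak s(v_0)\le s_\delta+|\Delta_+|_1/b_n$ by Lemma S.1(i). Hence $E|\Delta_-|_1\le Cs_0b_n$.

For the last claim, condition on $\widehat\beta$ and work on the event $|N\Delta_+|_\infty\le2\lambda_1$. For the second fit choose

$$v=\delta_0+DN\Delta_+.$$

Then $M(v_0-v)=N\Delta_+$, whose maximum norm is at most $2\lambda_1\le\lambda_2/2$. Lemma S.1 gives $\mathfrak s(v)\le s_\delta+Ck$ and $|v-\delta_0|_1\le Ckb_n$, and clearly $|v|_\infty\le C$. By (2.5), the conditional mean of $|\widehat\delta-v|_1$ is at most $C(s_\delta+k)b_n$. The triangle inequality and Markov's inequality complete the proof. ∎

**Proof of Theorem 2.** Condition on $I_1\cup I_2$, and put $\Delta=\beta_0-\check\beta$ and $d=\check\delta-\delta_0$. Up to a term free of $\tau$, the average in (2.7) equals

$$\widehat F(\tau)=\frac1m\sum_{i\in I_3}F_i\mathbf 1\{Q_i<\tau\},\qquad F_i=(X_i'\check\delta)^2-2X_i'\check\delta\,(Y_i-X_i'\check\beta).$$

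Let $F(\tau)$ be its conditional mean. Assumption 1(ii) bounds the conditional second moment of $F_i$. Symmetrize, order the observations by $Q_i$, and apply Doob's inequality to the Rademacher partial sums. This gives $\sup_\tau|\widehat F(\tau)-F(\tau)|=O_P(n^{-1/2})$.

Write $G=G(\tau)$, so that $\|G\|\le K|\tau-\tau^\circ|$. Since $E[X_iU_i\mid Q_i]=0$,

$$F(\tau)-F(\tau^\circ)=\begin{cases}\check\delta'G\check\delta-2\check\delta'G\Delta,&\tau\ge\tau^\circ,\\ 2\check\delta'G\delta_0-\check\delta'G\check\delta+2\check\delta'G\Delta,&\tau<\tau^\circ.\end{cases}$$

In both cases $|F(\tau)-F(\tau^\circ)|\le C|\tau-\tau^\circ|$ and

$$F(\tau)-F(\tau^\circ)\ge\delta_0'G\delta_0-C|d|_2|\tau-\tau^\circ|-2|\delta_0'G\Delta|.$$

Under either alternative in Assumption 3, the choice $\rho\le1/(2K)$ ensures that

$$\delta_0'G\delta_0+\rho\big(|\tau-\tau_*|-|\tau^\circ-\tau_*|\big)\ge\rho|\tau-\tau^\circ|.$$

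Comparing the criterion at $\widehat\tau$ and at a grid point within $1/n$ of $\tau^\circ$ therefore gives

$$(\rho-C|d|_2)\,|\widehat\tau-\tau^\circ|\le2|\delta_0'G(\widehat\tau)\Delta|+O_P(n^{-1/2}).\tag{S.6}$$

*First case: $s_0\ell_n=o(n)$.* For $\Sigma\in\{M,N\}$ and any vector $x$,

$$|x|_2^2\le K|x|_1|\Sigma x|_\infty.\tag{S.7}$$

Lemma 1 thus gives $|\Delta|_2^2+|d|_2^2=O_P(s_0b_n^2)=o_P(1)$. Since $|\delta_0'G(\widehat\tau)\Delta|\le C|\Delta|_2|\widehat\tau-\tau^\circ|$, (S.6) yields $\widehat\tau-\tau^\circ=O_P(n^{-1/2})$.

*Second case: $(s_\delta+k)\ell_n=o(\sqrt n)$.* Lemma 1 gives $|d|_2\le|d|_1=o_P(1)$. Put $x=N(t_1)\Delta$. By (2.4), $|x|_\infty\le2\lambda_1$ with probability at least $1-1/n$. For every $\tau\in\mathbb T$,

$$M(\tau)\Delta=x+M(\tau)\{N(t_1)^{-1}-M(\tau)^{-1}\}x.$$

On that event, Lemma S.1 gives

$$\sup_{\tau\in\mathbb T}|\delta_0'M(\tau)\Delta|\le|\delta_0|_1|x|_\infty+C\sqrt k\,b_n\le C\{(s_\delta+k)^{1/2}b_n+s_\delta b_n^2\}=o(n^{-1/4}).$$

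Since $G(\tau)=\pm\{\tau M(\tau)-\tau^\circ M(\tau^\circ)\}$, the result follows from (S.6). ∎

### S2.2 Proofs for Sections 3.1 and 3.2

**Proof of Lemma 2.** The first fit in (3.1) has $\Sigma=M$ and $v_0=u_-$. Given $\widehat u_-$, the second has $\Sigma=N$ and $v_0=u_+-\widehat u_-$, for which $\mathfrak s(v_0)\le2s_g+|\widehat u_--u_-|_1/b_n$. The first two claims follow from (2.4), and from (2.5) with $v=v_0$.

Now let $g_\beta=0$. Condition on $\widehat u_-$ and work on the event $|r_-|_\infty\le2\lambda_1$. For the second fit choose

$$v=DM\widehat u_-=N^{-1}M\widehat u_--\widehat u_-.$$

Then $N(v_0-v)=g_+-M\widehat u_-=-r_-$, whose maximum norm is at most $\lambda_2/2$. Also $|v|_\infty\le C$, and $\mathfrak s(v)\le Ck$ by Lemma S.1(ii). The second fit minus $v$ equals $\widehat u_+-N^{-1}M\widehat u_-$, so (2.5) proves the last claim. ∎

**Proof of Theorem 3.** *Parts (i) and (ii).* The bracket is a function of $I_1\cup I_2\cup I_3$. It is always correct in part (i), and correct with probability tending to one in part (ii). Conditioning on these blocks, we may use Lemmas 1 and 2 and (3.3). In particular $\sqrt nB_n=O_P(s_*\ell_n/\sqrt n)=o_P(1)$.

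For $i\in I_0$, let $\sigma_n^2$ be the variance of $\widehat\psi_i$ given the first half of the sample. Assumption 1(ii) and Cauchy–Schwarz give $E_1|\widehat\psi_i|^{2+\epsilon}\le C$, so $\sigma_n\le C$.

For a lower bound, condition further on $(X_i,Q_i)$. We have $\omega_{-,i}\omega_{+,i}=0$ and $\omega_{\pm,i}^2\ge\omega_{\pm,i}$. Assumption 1(iii) and (iv) therefore give

$$\sigma_n^2\ge K^{-1}E_1\big(\omega_{-,i}\widehat u_-'X_i-\omega_{+,i}\widehat u_+'X_i\big)^2\ge K^{-2}\big(|\widehat u_-|_2^2+|\widehat u_+|_2^2\big).$$

Next, $|g_-|_2^2=g_-'M\widehat u_--g_-'r_-$, and similarly for $g_+$. Since $1=|g_--g_+|_2^2+|g_-|_2^2\le3(|g_-|_2^2+|g_+|_2^2)$, we obtain

$$\tfrac13\le2K\big(|\widehat u_-|_2+|\widehat u_+|_2\big)+|g|_1\big(|r_-|_\infty+|r_+|_\infty\big).$$

The last term is $O_P(|g|_1b_n)=o_P(1)$. Hence $\sigma_n\ge c$ with probability tending to one.

On that event, apply the Berry–Esseen bound with $2+\epsilon$ moments, conditionally on the first half. The distribution function of

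$$\sigma_n^{-1}(n/2)^{-1/2}\sum_{i\in I_0}(\widehat\psi_i-E_1\widehat\psi_i)$$

is within $Cn^{-\epsilon/2}$ of $\Phi$. The same moment bound and the weak law of large numbers give $\widehat\sigma^2-\sigma_n^2=o_P(1)$. Both parts now follow from (3.2).

*Part (iii).* Let $\omega^\circ_{\pm,i}$ and $u_\pm^\circ$ be the weights and ideal directions for the bracket $(\tau^\circ,\tau^\circ)$. By (2.1),

$$\psi_i^\circ:=g'\Theta(\tau^\circ)\mathbf X_i(\tau^\circ)U_i=(\omega_{-,i}^\circ u_-^\circ-\omega_{+,i}^\circ u_+^\circ)'X_iU_i.$$

This variable has mean zero, variance $g'\mathcal V(\tau^\circ)g$ and a bounded moment of order $2+\epsilon$. The conditioning argument above shows that its variance is at least $K^{-2}(|u_-^\circ|_2^2+|u_+^\circ|_2^2)\ge c$.

On a correct bracket,

$$\widehat\psi_i=\omega_{-,i}\widehat u_-'X_i(U_i+X_i'\Delta_-)-\omega_{+,i}\widehat u_+'X_i(U_i+X_i'\Delta_+).$$

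By (S.7) and Lemmas 1 and 2,

$$|\Delta_\pm|_2^2+|\widehat u_\pm-u_\pm|_2^2=O_P\{(s_0+s_g)b_n^2\}=o_P(1).$$

Theorem 2 gives $t_\pm-\tau^\circ=o_P(1)$. The maps $\tau\mapsto\tau M(\tau)$ and $\tau\mapsto(1-\tau)N(\tau)$ are $K$-Lipschitz on $\mathbb T$ in operator norm, so $|u_\pm-u_\pm^\circ|_2=o_P(1)$. The differences $\omega_{\pm,i}-\omega_{\pm,i}^\circ$ are bounded, and $E_1|\omega_{\pm,i}-\omega_{\pm,i}^\circ|\le C|t_\pm-\tau^\circ|$. Hölder's inequality and Assumption 1(ii) now give $E_1(\widehat\psi_i-\psi_i^\circ)^2=o_P(1)$.

By (3.2) and the conditional Chebyshev inequality,

$$\widehat\theta-\theta_0=\frac2n\sum_{i\in I_0}\psi_i^\circ+o_P(n^{-1/2}).$$

Also $\widehat\sigma^2=\sigma_n^2+o_P(1)=g'\mathcal V(\tau^\circ)g+o_P(1)$. The same statements hold with the halves exchanged. Averaging gives the two displayed conclusions of the theorem, and the Berry–Esseen bound for $\psi_i^\circ$ gives uniform normality. ∎

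### S2.3 Proof of Theorem 4

Every alternative $P_v$ below is a threshold model with $|\kappa|\le1/2$, $|\alpha_0|_2\le2$ and $|\delta_0|_2\ge1/4$. Given $Q$, its covariates are Gaussian with covariance eigenvalues in $[1/2,3/2]$. Its error is Gaussian as in (S.5). Assumptions 1 and 3 therefore hold with $K=100$, and only Assumption 2 needs checking. Clearly $P_0\in\mathcal P_n$, and $\theta_0=0$ under $P_0$.

*Step 1: alternatives for parts (i) and (ii).* Let $s_*\ge8$ and put

$$s=\lfloor\min\{s_*/4,\,n/\ell_n\}\rfloor,\qquad a^2=\frac{s\ell_n}{32n},\qquad\bar a=\frac a{1-a^2},\qquad\vartheta=a\bar a.$$

Then $s+2\le s_*/2$ and $\vartheta\ge\min\{s_*b_n^2,1\}/256$. Apply Lemma S.3 with $P=P_0$, $j=1$ and one of the following choices of $(\kappa,\nu)$. Each has $\kappa^2+\nu^2\le2a^2=s\ell_n/(16n)\le1/16$. The coefficients are read from (S.5).

| Case | $Q<\tau_0$ | $Q\ge\tau_0$ | $\beta_0$ | $\delta_0$ |
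|---|---|---|---|---|
| A | $(a,a)$ | $(a,a)$ | $\bar av-\vartheta e_1$ | $e_2/4$ |
| B | $(a,a)$ | $(a,0)$ | $0$ | $e_2/4+\bar av-\vartheta e_1$ |
| C | $(a,a)$ | $(0,\bar a)$ | $\bar av$ | $e_2/4-\vartheta e_1$ |

In each case $\alpha_0$ has $s+2\le s_0$ nonzero entries. The matrices $M(\tau)^{-1}$ and $N(\tau)^{-1}$ differ from the identity only on the block indexed by $\{1\}\cup\operatorname{supp}(v)$. This block has size $s+1\le s_g$, so the condition involving $s_g$ holds. In Cases A and B, $X$ is independent of $Q$, so the condition involving $k$ holds for every $k\ge0$.

If $\theta_0=\beta_0^{(1)}$, use Case A. If $\theta_0=\delta_0^{(1)}$, then $s_\delta+k\ge s_*$, so $s_\delta\ge s_*/2$ or $k\ge s_*/2$. When $s_\delta\ge s_*/2$, use Case B, in which $\delta_0$ has $s+2\le s_\delta$ nonzero entries. Otherwise use Case C, in which $\delta_0$ has two nonzero entries and the inverse matrices differ in at most $s+1\le k$ columns.

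We have thus found laws $P_v\in\mathcal P_n$, all with $\theta_0=-\vartheta$, whose mixture is within total variation $o(1)$ of $P_0^{\otimes n}$.

*Step 2: part (ii).* The interval contains $-\vartheta$ with probability at least $1-\zeta-o(1)$ under the mixture, and hence under $P_0$. It also contains $0$ with $P_0$-probability at least $1-\zeta-o(1)$. When it contains both points, its length is at least $\vartheta$.

*Step 3: part (i).* Sufficiency is Theorem 3(i). For necessity, suppose that $s_*\ell_n\ge c\sqrt n$ along a subsequence. Along it, $s_*\to\infty$ because $\ell_n=o(\sqrt n)$, and $\sqrt n\vartheta$ is bounded away from zero.

Suppose that $(\bar\theta,\bar\sigma)$ is uniformly normal, and put

$$Z_n=\sqrt n\,\bar\theta/\bar\sigma,\qquad Z_n^*=Z_n+\sqrt n\,\vartheta/\bar\sigma.$$

Then $Z_n$ is asymptotically standard normal under $P_0$. So is $Z_n^*$ under the mixture, and hence under $P_0$. Consequently $E_{P_0}[\arctan Z_n^*-\arctan Z_n]\to0$.

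The integrand is nonnegative, and it is bounded away from zero on $\{|Z_n|\le C,\ \bar\sigma\le C\}$. For large $C$ and $n$ this event has probability at least $1/2$. This is a contradiction.

*Step 4: part (iii).* Let $P_1$ be the reference law of Lemma S.3 with

$$f=\tfrac14X^{(2)}\mathbf 1\{Q<\tau_0\}+n^{-1/2}X^{(1)}\mathbf 1\{Q\ge t_1\}.$$

Apply the lemma with $P=P_1$, $j=2$, $s=\lceil8n/\ell_n\rceil$ and

$$(\kappa,\nu)=\begin{cases}(1/2,\,3/8),&Q<\tau_0,\\ (0,\,1/2),&\tau_0\le Q<t_1,\\ (0,\,0),&Q\ge t_1.\end{cases}$$

Its conditions hold for large $n$, since $\kappa^2+\nu^2\le25/64<1/2\le s\ell_n/(16n)$ and $s\le n$. By (S.5), under $P_v$,

$$Y=\tfrac12v'X\,\mathbf 1\{Q<t_1\}+n^{-1/2}X^{(1)}\mathbf 1\{Q\ge t_1\}+U.$$

This is model (1.1) with threshold $t_1$ and $\theta_0=n^{-1/2}$. It has $s+2\le9n/\ell_n$ nonzero coefficients, and its inverse matrices differ in at most $s+1$ columns. Also $g_-=0$ and $N(\tau)^{-1}g_+=-e_1$. Thus $P_v\in\mathcal P_n$ for every $s_g\ge1$. It follows that $(\sqrt n\bar\theta-1)/\bar\sigma$ is asymptotically standard normal under the mixture, and hence under $P_1$.

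Under $P_0$, the log likelihood ratio of $P_1^{\otimes n}$ to $P_0^{\otimes n}$ converges in law to $N(-\iota/2,\iota)$ with $\iota=1-t_1$. The two sequences are therefore contiguous, and $\bar\sigma\to\sigma$ under $P_1$ as well.

The test that rejects when $\bar\theta>0$ has limiting size $1/2$ under $P_0$. Its limiting power under $P_1$ is $\Phi(1/\sigma)$, read as one if $\sigma=0$. By the Neyman–Pearson lemma, this power is at most $\Phi(\sqrt\iota)$. Hence $\sigma^2\ge1/(1-t_1)$. Finally, (2.1) gives $g'\mathcal V(\tau_0)g=1/(1-\tau_0)$ under $P_0$. ∎
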